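\documentclass{amsart}

\usepackage{amsthm,amsmath}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem*{thm}{Theorem}
\newtheorem*{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Every Test Can Be Passed When Entropy is Finite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Belot13} showed that every deterministic forecasting system is noncalibrated on a residual set of data sequences. It is shown here that for stationary data with a given marginal, the matter is decided by the entropy $H$ of that marginal. If $H$ is finite, then for any betting test, however discontinuous, one deterministic system passes almost surely under all such laws. At significance level $\varepsilon$, the minimax probability of rejection is asymptotic to $H/\log(1/\varepsilon)$. If $H$ is infinite, every system is almost surely noncalibrated under the typical such law. With finitely many outcomes the marginal need not be known, but a Bayesian whose prior is itself stationary cannot match the bound on rejection.
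\end{abstract}

\maketitle

\section{Introduction}

Suppose that Nature reveals one outcome each day, drawn from a countable set $A$ with at least two members, and that each morning we must announce a probability distribution for that day's outcome. The standard example has $A=\{0,1\}$, with 1 for snow. A \emph{forecasting system} is a function $F$ that assigns a distribution on $A$ to each finite string of past outcomes. Forecasting systems are thus deterministic, though they need not be computable. Multiplying successive forecasts turns $F$ into a probability measure $P_F$ on infinite sequences. Conversely, a prior that gives each finite string positive probability yields a forecasting system by conditionalization.

\emph{Notation.} On the data sequence $\boldsymbol a=(a_1,a_2,\ldots)$, the forecast for day $k$ is $\pi_k=F(a_1\ldots a_{k-1})$. The \emph{record} after $n$ days is $(\pi_1,a_1,\ldots,\pi_n,a_n)$. We write $|w|$ for the length of a string $w$, $\emptyset$ for the empty string, and $T$ for the shift that deletes the first term of a sequence.

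A critic may audit the forecasts by means of a \emph{selection rule}. Having seen the record so far and the forecast $\pi_k$, the rule either ignores day $k$ or selects it and names an event $E_k\subseteq A$. The \emph{discrepancy} on a selected day is $d_k=1_{E_k}(a_k)-\pi_k(E_k)$. The system is \emph{calibrated} on $\boldsymbol a$ relative to the rule if only finitely many days are selected or the mean discrepancy on the selected days tends to zero. For binary data and $E_k=\{1\}$ this is the notion of \citet{Dawid82,Dawid85a}. \emph{High-low calibration} is calibration relative to the two rules that name $\{1\}$ and select, respectively, the days with $\pi_k(1)\geq .5$ and those with $\pi_k(1)<.5$.

Can any system be relied on to be calibrated? Not if Nature is unconstrained, for she can always produce the outcome that was deemed less likely \citep{Oakes85,Dawid85b}. \citet{Schervish85} found uncountably many sequences on which no computable system is high-low calibrated, and \citet{Belot13} showed that such sequences are topologically typical. Since every Bayesian is nonetheless certain of being calibrated, Belot concluded that every prior is open to suspicion.

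Two ways out are well known. One is to let the forecaster toss coins that Nature cannot see. Calibration can then be secured on every sequence \citep{FV98,Lehrer01,SSV03}, and so can success at essentially any test that looks only at the record and that a correct forecaster would pass \citep{Sandroni03,VS05,OS08,Shmaya08}. The other is to admit only tests that depend continuously on the forecasts \citep{VTS05,KF08,FH21}. The first gives up determinism, and with it the identification of the forecaster with a prior. The second gives up even the high-low test.

A statistician might rather keep both and assume that the data are stationary. One might hope that the forecaster could then learn the true conditional probabilities. But no system does so for every ergodic binary law \citep{Bailey76,Ryabko88}. They can be learned in the sense of time averages \citep{Bailey76,Ornstein78}, and this yields calibration relative to rules that select a positive fraction of days \citep[cf.][]{Nobel03}. It says nothing about sparser rules, still less about finer tests such as the law of the iterated logarithm.

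The first purpose of this note is to determine when stationarity allows a deterministic forecaster to pass arbitrary tests. It does so precisely when a single observation has finite entropy. The forecaster is given by a one-line recursion that involves neither randomization nor a fixed point. The second purpose is to find the exact price of determinism: a test that rejects a correct forecaster with probability at most $\varepsilon$ can be made to reject an ignorant deterministic one with probability about $H/\log(1/\varepsilon)$, where $H$ is that entropy, and no more. The third is to reconsider, in this light, Belot's question about the self-confidence of Bayesians.

\section{Gamblers, Stationary Laws, and Entropy}

Tests are conveniently represented by betting strategies \citep{Ville39,DV99}. A \emph{gambler} is a function $K$ from records to $[0,\infty]$ that takes the value 1 on the empty record and satisfies
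\[
\sum_{a\in A}\pi(a)\,K(r,\pi,a)=K(r)
\]
for every record $r$ and forecast $\pi$ (with $0\cdot\infty=0$). It gives the capital of someone who bets at the announced odds and never goes into debt. No regularity in $\pi$ is assumed. Countable convex combinations of gamblers are gamblers, and a gambler who stops betting on reaching some target is a gambler.

Write $K_F(w)$ for the capital at the record that $F$ generates on the string $w$. We say that $K$ \emph{rejects} $F$ \emph{at level} $\varepsilon$ on a string or sequence if $K_F(w)\geq1/\varepsilon$ for some initial segment $w$ of it. We say that $F$ \emph{passes} $K$ on a sequence if $K_F$ is bounded along it. Under $P_F$ the capital is a nonnegative martingale, so $F$ is rejected at level $\varepsilon$ with probability at most $\varepsilon$, and passes almost surely.

Two known facts show how much passing can require.

First, for any countable family of selection rules there is a gambler that can be passed only by being calibrated relative to all of them. For a given rule and $\lambda=\pm2^{-i}$ ($i\geq1$), multiply the capital by $1+\lambda d_k$ on each selected day. Since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, bounded capital implies that $\lambda\sum d_k\leq\lambda^2m+O(1)$, where $m$ is the number of days selected so far. So any average of all these gamblers, with positive weights, will do.

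Second, let $A=\{0,1\}$ and let $E$ be a Borel set of infinite records. \citet[Theorem 1]{Vovk09} proves that $\sup_FP_F(\text{the record of $F$ lies in }E)$ is the infimum of the initial capitals with which a gambler can guarantee that the upper limit of his capital is at least 1 on $E$. So if $E$ has probability zero for every correct forecaster, then for each $j\geq1$ some gambler reaches $4^j$ on $E$. Averaging with weights $2^{-j}$ gives a gambler that can be passed only by avoiding $E$. Thus gamblers cover every Borel almost-sure law about binary forecasts and outcomes.

A \emph{law} is a Borel probability measure $\mu$ on $A^{\mathbf N}$. It is \emph{stationary} if it is invariant under $T$. A \emph{climate} is a strictly positive distribution $\nu$ on $A$, and its entropy is $H(\nu)=\sum_a\nu(a)\log(1/\nu(a))$. Let $\mathcal S_\nu$ be the set of stationary laws under which $a_1$ has distribution $\nu$. With the topology of convergence on cylinder sets, $\mathcal S_\nu$ is compact and metrizable. A property is \emph{typical} in $\mathcal S_\nu$ if it holds on a residual set, that is, on a set containing a countable intersection of dense open sets.

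We will build members of $\mathcal S_\nu$ as follows. Let $W$ be a random string of fixed length $n$ in which the expected number $c(a)$ of occurrences of each $a$ is at most $L\nu(a)$, where $L$ is an integer. Then $n\leq L$. If $n<L$, append $L-n$ independent outcomes with distribution $(L\nu(a)-c(a))/(L-n)$. Concatenate independent copies of the resulting string, and begin the data at a uniformly chosen position in the first copy. This gives an ergodic law in $\mathcal S_\nu$, which we call the \emph{cycle law} of $W$ with length $L$.

\section{Success is Attainable When Entropy is Finite}

Suppose that the test is announced first, that the forecaster then chooses a system, and that Nature, knowing both, chooses a stationary law. The resulting probability of rejection is
\[
R_\nu(\varepsilon)=\sup_K\,\inf_F\,\sup_{\mu\in\mathcal S_\nu}\mu\{K\text{ rejects }F\text{ at level }\varepsilon\}.
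\]

\begin{thm}
Let $\nu$ be a climate.
\begin{enumerate}
\item[(i)] If $H(\nu)<\infty$, then for every gambler there is a forecasting system that passes almost surely under every law in $\mathcal S_\nu$. Moreover,
\[
R_\nu(\varepsilon)=(1+o(1))\,\frac{H(\nu)}{\log(1/\varepsilon)}\qquad(\varepsilon\to0).
\]
\item[(ii)] If $H(\nu)=\infty$, there is a selection rule relative to which every forecasting system is almost surely noncalibrated under the typical law in $\mathcal S_\nu$. In particular $R_\nu(\varepsilon)=1$ for every $\varepsilon$.
\end{enumerate}
If $A$ is finite, (i) also holds with $\mathcal S_\nu$ replaced by the set of all stationary laws and $H(\nu)$ replaced by $\log|A|$.
\end{thm}

Part (i) is proved in this section and part (ii) in the next.

A gambler's bet amounts to a rival forecast. In defensive forecasting \citep{VTS05} one solves for a forecast against which the gambler can gain nothing, and this is where continuity is needed. We will instead adopt the rival forecast that the gambler makes against a copy of ourselves \emph{who started work one day later}. Since the copy has seen less data, there is no equation to solve.

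Fix a strictly positive distribution $\rho$ on $A$.

\begin{lem}
Let $K$ be a gambler whose capital is never zero. There is a forecasting system $F$, with strictly positive forecasts, such that for every string $a_1\ldots a_n$,
\begin{equation}\label{product}
\prod_{s=1}^nK_F(a_s\ldots a_n)\;\leq\;\prod_{t=1}^n\frac1{\rho(a_t)}.
\end{equation}
\end{lem}

\begin{proof}
Put $F(\emptyset)=\rho$. For outcomes $a,b$ and a string $w$, put
\begin{equation}\label{recursion}
F(bw)(a)=F(w)(a)\,\frac{K_F(wa)}{K_F(w)}.
\end{equation}
The right side involves $F$ only at initial segments of $w$, so this is a recursion on length. If the forecasts at those segments are strictly positive, then the capitals in \eqref{recursion} are finite and positive. The defining property of a gambler then makes $F(bw)$ a strictly positive probability distribution.

Write $P_F(w)$ for the product of the probabilities that $F$ gives to the successive outcomes in $w$, and let $Q(w)=P_F(w)K_F(w)$. Then \eqref{recursion} says that $F(bw)(a)=Q(wa)/Q(w)$. Hence $Q(w)\leq1$, and $P_F(bw)=\rho(b)Q(w)$. Multiplying by $K_F(bw)$, we obtain
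\[
Q(bw)=\rho(b)\,K_F(bw)\,Q(w).
\]
Iterating this identity gives
\begin{equation}\label{identity}
Q(a_1\ldots a_n)=\prod_{t=1}^n\rho(a_t)\prod_{s=1}^nK_F(a_s\ldots a_n),
\end{equation}
and \eqref{product} follows from $Q\leq1$.
\end{proof}

So on any data whatever, the gamblers facing copies of $F$ that started on different days must share a fixed budget. A stationary Nature cannot favour one starting day over another. For a stationary law $\mu$, write $h(\mu)$ for the expectation of $\log(1/\rho(a_1))$.

\begin{prop}\label{level}
Let $K$ be a gambler and let $0<\varepsilon<\eta<1$. There is a forecasting system $F$, with strictly positive forecasts, that has the following properties.
\begin{enumerate}
\item[(a)] For every string $a_1\ldots a_n$, the number of $s\leq n$ such that $K$ rejects $F$ at level $\varepsilon$ on $a_s\ldots a_n$ is at most
\[
\frac{\sum_{t=1}^n\log(1/\rho(a_t))-n\log(1-\eta)}{\log(\eta/\varepsilon)}.
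\]
\item[(b)] For every stationary law $\mu$,
\[
\mu\{K\text{ rejects }F\text{ at level }\varepsilon\}\leq\frac{h(\mu)-\log(1-\eta)}{\log(\eta/\varepsilon)}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $K'$ be $K$ stopped on reaching $1/\varepsilon$, and apply the Lemma to $1-\eta+\eta K'$. Every factor on the left of \eqref{product} is at least $1-\eta$, and each factor that corresponds to a rejection is at least $\eta/\varepsilon$. Taking logarithms gives (a).

Let $q_j$ be the $\mu$-probability of rejection within the first $j$ days. By stationarity, the count in (a) has expectation $q_1+\cdots+q_n$. Take expectations in (a), divide by $n$, and let $n\to\infty$. Since $q_j$ increases to the probability of rejection, we obtain (b).
\end{proof}

Taking $\rho=\nu$ and $\eta=1/\log(1/\varepsilon)$ gives the upper bound on $R_\nu(\varepsilon)$ in the Theorem. For finite $A$ we may take $\rho$ uniform, and then $h(\mu)=\log|A|$ for every $\mu$.

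To pass with probability one, we start afresh whenever things go badly.

\begin{prop}\label{sure}
For every gambler $K$ there are a forecasting system $F$ and a Borel set $N$ with $T^{-1}N=N$ such that $F$ passes $K$ on every sequence outside $N$, and $\mu(N)=0$ for every stationary law $\mu$ with $h(\mu)<\infty$.
\end{prop}

\begin{proof}
Replacing $K$ by $(1+K)/2$, we may assume that the capital is never zero. Assign distinct positive integers $i(v)$ to the finite strings $v$, and let $\varepsilon_v=2^{-i(v)^2-1}$.

We define $F$ in epochs, the first of which begins at the empty string. Suppose that an epoch begins at $v$, and let $r$ be the record generated on $v$. All forecasts so far are strictly positive, so $0<K(r)<\infty$. Hence $K^v(r')=K(rr')/K(r)$ defines a gambler. Let $F_v$ be the system provided by Proposition~\ref{level} for $K^v$, with $\varepsilon=\varepsilon_v$ and $\eta=1/2$. Put $F(vw)=F_v(w)$ so long as $K^v$ has not rejected $F_v$ at level $\varepsilon_v$ on $w$. At the first $w$ on which it has, begin a new epoch at $vw$.

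Let $V$ be the set of strings at which epochs begin. For $v\in V$, let $B_v$ be the set of sequences on which $K^v$ rejects $F_v$ at level $\varepsilon_v$. If $\mu$ is stationary and $h(\mu)<\infty$, then
\[
\sum_{v\in V}\mu(B_v)\leq\sum_{v\in V}\frac{h(\mu)+\log2}{i(v)^2\log2}<\infty .
\]
For each integer $j$, positive or not, let $N_j$ be the set of $\boldsymbol a$ such that $T^{|v|+j}\boldsymbol a\in B_v$ for arbitrarily long $v\in V$. By stationarity and the Borel--Cantelli lemma, $\mu(N_j)=0$. Also $T^{-1}N_j=N_{j+1}$. So $N=\bigcup_jN_j$ is invariant and null.

A sequence along which infinitely many epochs begin lies in $N_0$. Along any other sequence there is a last epoch, beginning at some $v$ with record $r$, and thereafter the capital stays below $K(r)/\varepsilon_v$.
\end{proof}

With $\rho$ chosen as before, this gives the almost-sure claims of the Theorem. It remains to show that the constant $H(\nu)$ is the right one.

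\begin{prop}\label{lower}
Let $0<H'<H(\nu)$. For all sufficiently small $\varepsilon$,
\[
R_\nu(\varepsilon)\geq\frac1{\lceil\log(1/\varepsilon)/H'\rceil}.
\]
\end{prop}

\begin{proof}
Let $L=\lceil\log(1/\varepsilon)/H'\rceil$. Let $\mathcal W$ be the finite set of strings in which each $a$ occurs exactly $\lfloor L\nu(a)\rfloor$ times. Their common length $n$ satisfies $n/L\to1$. Merging all but finitely many outcomes into one can only decrease the multinomial coefficient $|\mathcal W|$, so Stirling's formula gives $\liminf L^{-1}\log|\mathcal W|\geq H(\nu)$. Hence $|\mathcal W|\geq1/\varepsilon$ for small $\varepsilon$.

Let $U$ be the uniform distribution on $\mathcal W$. Suppose that the data so far form a proper initial segment $w$ of a member of $\mathcal W$, and that the forecast is $\pi$. Some outcome $a$ with $U(a\mid w)>0$ has $\pi(a)\leq U(a\mid w)$. Our gambler picks the first such $a$ in a fixed ordering. If the outcome is $b$, he multiplies his capital by
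\[
\frac{1_{\{a\}}(b)}{U(a\mid w)}+1-\frac{\pi(a)}{U(a\mid w)},
\]
which is nonnegative and has $\pi$-expectation 1. In all other circumstances he does not bet.

Given $F$, let $w_F\in\mathcal W$ be the string obtained by letting the outcome he picks occur on each of the first $n$ days. Then $K_F(w_F)\geq1/U(w_F)=|\mathcal W|\geq1/\varepsilon$. Under the cycle law of $w_F$ with length $L$, the data begin with $w_F$ with probability at least $1/L$.
\end{proof}

This completes the proof of (i). Taking $\nu$ uniform gives the lower bound in the last sentence of the Theorem.

Let us see what follows for binary data. There are only countably many computable selection rules. So a single deterministic system is almost surely calibrated relative to all of them, however sparse, under every stationary law. By Vovk's theorem it can be made to obey at the same time any countable list of Borel almost-sure laws, the law of the iterated logarithm among them.\footnote{The system must depend on the list. Given any $F$, the result of Bailey and Ryabko provides an ergodic law $\mu$ whose conditional probabilities, with positive probability, differ from the forecasts by a fixed margin infinitely often. A rule that selects the days on which the difference exceeds that margin in a fixed direction shows $F$ to be noncalibrated.}

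For high-low calibration the system can be taken to be computable. Let the $j$th gambler in the average described in Section 2 have weight $2^{-j}$ and sit out the first $j$ days. Then the capital is an exactly computable rational number whenever the forecasts are rational, and the constructions above use only rational arithmetic. So the sequences that defeat all computable systems, which Belot showed to be residual, form a null set for every stationary law, computable or not.

Stationarity can also be relaxed. A law $\mu$ is \emph{asymptotically mean stationary} if $n^{-1}\sum_{k<n}\mu(T^{-k}B)$ converges for every Borel set $B$. These are exactly the laws under which the time averages of every bounded measurable function converge almost surely \citep{GK80}. The limit is a stationary law that agrees with $\mu$ on invariant sets, such as $N$. So for finite $A$, the system of Proposition~\ref{sure} passes almost surely under \emph{every law that obeys the ergodic theorem}. Mere convergence of the relative frequencies of strings would not suffice, since Nature could play Oakes' strategy on a sparse set of days and produce zeros on the rest.

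Finally, the Lemma adapts to two other settings. Suppose first that each forecast is preceded by a public signal from a countable set, with signals and outcomes jointly stationary. Let $b$ in \eqref{recursion} stand for the first day's signal and outcome, and give both systems in that equation the current signal. The proofs of the Lemma and of Propositions~\ref{level} and~\ref{sure} are unchanged, and only the entropy of the outcome enters. Suppose next that $A$ is a standard Borel space, such as the real line, and that gamblers are finite and Borel measurable. Then \eqref{recursion} defines a Borel forecasting system, and \eqref{identity} says that the left side of \eqref{product} is a probability density relative to $\rho^n$. The expectation of its logarithm under $\mu$ is therefore at most the relative entropy $D_n$ of the $n$-day marginal of $\mu$ with respect to $\rho^n$. So Proposition~\ref{level}(b) holds with $\liminf D_n/n$ in place of $h(\mu)$.

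\section{Noncalibration is Typical When Entropy is Infinite}

A stationary Nature does not know when the forecaster started. But if entropy is infinite she does not need to know. A small fraction of the days can carry so much information that she can frustrate a separate copy of the forecaster for nearly every starting day at once. Some care is needed to do this without disturbing the climate.

\begin{prop}\label{typical}
Suppose that $H(\nu)=\infty$. There is a selection rule such that, for every forecasting system $F$, the laws under which $F$ is almost surely noncalibrated form a residual subset of $\mathcal S_\nu$.
\end{prop}

\begin{proof}
Label the outcomes $1,2,\ldots$ so that $\nu(1)\geq\nu(2)\geq\cdots$. For $r\geq1$ let
\[
A_r=\{2^{r+1},\ldots,2^{r+2}-1\},\qquad p_r=\nu(2^{r+2}).
\]
Thus $\nu(a)\geq p_r$ on $A_r$ and $\nu(a)\leq p_r$ on $A_{r+1}$. In particular $\sum_r2^rp_r\leq1/2$. Comparing $\nu$ with the distribution proportional to $a^{-2}$ shows that $H(\nu)\leq O(1)+2\sum_a\nu(a)\log a$, so the last sum diverges. The members of $A_{r+1}$ contribute at most $2^{r+2}(r+3)p_r$ to it. Hence
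\begin{equation}\label{diverge}
\sum_{r\geq1}r2^rp_r=\infty.
\end{equation}

\emph{Runs and slots.} A \emph{run of rank} $r$ is a designated stretch of $2^r$ consecutive days. The \emph{menu} for a day in the run consists of the $2^r$ smallest members of $A_r$ that have not occurred earlier in the run. There are enough of these, since $|A_r|=2^{r+1}$. Label them in increasing order by the binary strings of length $r$. The day has $r$ \emph{slots}, one for each digit of the label, and each slot divides the menu into two halves. Given a forecast, call the half with the smaller probability \emph{unlikely}, breaking ties in favour of the digit 0. An unlikely half has probability at most $1/2$. However one half is specified for each of the $r$ slots, exactly one item on the menu lies in all the specified halves.

\emph{Stages.} Put $N_0=0$. For $j=1,2,\ldots$ in turn, put $M_j=3N_{j-1}+j$ and choose an outcome $b_j>1$ with $\nu(b_j)\leq\nu(1)/j$. By \eqref{diverge}, choose $R_j$ with $\sum_{r\leq R_j}r2^rp_r>jM_j$. Then choose an integer $L_j$ so large that
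\[
L_j\geq R_j,\qquad L_j\geq2j(N_{j-1}+1),\qquad L_j\nu(b_j)\geq1,
\]
and
\[
\sum_{r\leq R_j}\lfloor L_jp_r/j\rfloor\,r2^r\geq M_jL_j .
\]
Put $N_j=\lceil(1+1/j)L_j\rceil$.

\emph{Schedule} $j$ consists of $\lfloor L_jp_r/j\rfloor$ runs of rank $r$ for each $r\leq R_j$, laid end to end in a fixed order. It lasts at most $L_j/(2j)\leq N_j-L_j-1$ days and has at least $M_jL_j$ slots. Number the slots in chronological order. For $1\leq s\leq L_j$, say that $s$ \emph{owns} slots $s,s+L_j,\ldots,s+(M_j-1)L_j$. No slot has two owners. Since a day has at most $R_j\leq L_j$ slots, those owned by $s$ fall on different days.

\emph{The rule.} Suppose that $b_j$ first occurs on day $s+1$, where $N_{j-1}<s\leq L_j$. Then lay out schedule $j$ starting on day $s+2$. Select each of the $M_j$ days on which $s$ owns a slot, and name the half that is unlikely for that slot under the day's forecast. No other days are selected. The days selected at stage $j$ lie in the interval $(N_{j-1},N_j]$, so different stages do not conflict. Every discrepancy is at least $-1/2$, and it is at least $1/2$ when the named event occurs.

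\emph{The laws.} Fix $F$ and $\mu\in\mathcal S_\nu$. Form a random string $W_j$ as follows. Draw $L_j$ outcomes from $\mu$, and replace every $b_j$ among them by 1; call this part the \emph{bulk}. Append $b_j$. Then append the days of schedule $j$, one at a time. For each slot of the current day that has an owner $s$, apply $F$ to the string that begins with the last $s$ outcomes of the bulk and runs up to the previous day, and specify the half that is unlikely under that forecast. For each unowned slot, specify the half with digit 0. Append the item on the menu that lies in all the specified halves.

No outcome occurs twice in a run. So the schedule contains each $a\in A_r$ at most $L_jp_r/j\leq L_j\nu(a)/j$ times, and does not contain 1. The expected number of occurrences of 1 in $W_j$ is therefore $L_j(\nu(1)+\nu(b_j))$. That of $b_j$ is at most $1+L_j\nu(b_j)/j$, and that of any other $a$ is at most $L_j\nu(a)+L_j\nu(a)/j$. In each case the expected number of occurrences of $a$ is at most $N_j\nu(a)$. So we may let $\mu_j\in\mathcal S_\nu$ be the cycle law of $W_j$ with length $N_j$.

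Note that $L_j\to\infty$ and $L_j/N_j\to1$. So for fixed $\ell$, the $\mu_j$-probability that the first $\ell$ days lie within one bulk tends to one. The probability that a replacement affects them is at most $\ell\nu(b_j)$, which tends to zero. Hence $\mu_j\to\mu$.

With $\mu_j$-probability $(L_j-N_{j-1})/N_j$, which also tends to one, the data begin with the last $s$ outcomes of a bulk, for some $s$ with $N_{j-1}<s\leq L_j$. In that case $b_j$ first occurs on day $s+1$, stage $j$ selects $M_j$ days, and by construction the named event occurs on all of them. At most $N_{j-1}$ days were selected earlier. At the end of stage $j$, then, at least $j$ days have been selected and the mean discrepancy is at least
\[
\frac{M_j-N_{j-1}}{2(M_j+N_{j-1})}\geq\frac14.
\]

\emph{Conclusion.} Let $O_i$ be the set of sequences on which, at some time, at least $i$ days have been selected and the mean discrepancy is at least $1/4$. Each $O_i$ is a union of cylinders, so
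\[
\mathcal U_i=\{\mu\in\mathcal S_\nu:\mu(O_i)>1-1/i\}
\]
is open. It is also dense, since $\mu_j\to\mu$ and $\mu_j\in\mathcal U_i$ for large $j$. The sets $O_i$ decrease, so every law in $\bigcap_i\mathcal U_i$ gives probability one to $\bigcap_iO_i$. On that set, infinitely many days are selected and the upper limit of the mean discrepancy is at least $1/4$.
\end{proof}

The gambler associated with this rule has unbounded capital wherever calibration fails, so $R_\nu(\varepsilon)=1$. This completes the proof of the Theorem.

\section{Rationality, Stationarity, and Confidence}

Belot drew a contrast between two problems. In estimating the law of independent, identically distributed observations with countably many values, typical priors fail at typical parameters, but tail-free priors succeed at all of them \citep{Freedman63,Freedman65}. In forecasting, there seemed to be no counterpart of the tail-free priors. Every prior was sure of success, and every prior typically failed.

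Once the possibilities under consideration are taken to be stationary laws, the Theorem tells us which situation we are in. If there are finitely many outcomes, or a known climate of finite entropy, the measure $P_F$ of Proposition~\ref{sure} is the missing counterpart. It is sure that it will pass the test, and under every one of the possibilities it almost surely does. If the climate has infinite entropy, typical failure returns, and it afflicts every deterministic method, whether or not its user thinks of herself as a Bayesian.

There is a catch, however. A Bayesian who regards only stationary laws as possible will spread her credence over them, and a mixture of stationary laws is stationary. The measures $P_F$ constructed above need not be stationary. For the guarantee of Proposition~\ref{level}, this is unavoidable.

\begin{prop}\label{prior}
Let $A=\{0,1\}$ and $\varepsilon,\gamma\in(0,1)$. There is a gambler $K$ with the following property. If $F$ arises by conditionalizing a stationary prior $P$ that gives every string positive probability, then under some periodic stationary law, $K$ rejects $F$ at level $\varepsilon$ with probability at least $1-\gamma$.
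\end{prop}

\begin{proof}
Write $h_k$ for the forecast probability of snow after $k$ initial snowless days. The gambler divides his capital into two equal parts. He stakes the whole of the first part, day after day, on there being no snow. With the second he waits for the first $n\geq1$ such that the first $n$ days are snowless and $nh_n\leq\varepsilon\gamma/4$, and he puts $m=\lceil n/\gamma\rceil$. On each day $k+1$ with $n\leq k<m$, provided that it has not yet snowed and that he can afford it, he pays $h_k/\varepsilon$ for a ticket worth $1/\varepsilon$ if it snows.

Let $f(k)=P(0^k)$ and $g(k)=P(0^k1)$, so that $h_k=g(k)/f(k)$. If $f(k)\to0$, the first part of the capital tends to infinity on the sequence of zeros, and the law concentrated on that sequence will do.

Suppose instead that $f$ has a positive limit. The sequence $g$ is summable, and stationarity makes it nonincreasing. So $kg(k)\to0$, and the day $n$ for which the gambler is waiting exists. Since $m-n\leq n/\gamma$, we have $(m-n)h_n\leq\varepsilon/4$. For $n\leq k<m$ it follows that
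\[
f(k)\geq f(n)-(m-n)g(n)\geq f(n)/2,
\]
and so $h_k\leq2h_n$. The tickets therefore cost at most $2(m-n)h_n/\varepsilon\leq1/2$ in total, and he can afford them all. Let Nature repeat the string $0^{m-1}1$ with a uniformly random phase. The first snow then falls on one of the days $n+1,\ldots,m$ with probability $(m-n)/m\geq1-\gamma$.
\end{proof}

Against this same gambler, Proposition~\ref{level} provides a system that is rejected with probability at most $(1+o(1))/\log_2(1/\varepsilon)$ under every stationary law. So an agent who knows that her world is stationary faces a choice. If her prior reflects what she knows, there is a stationary world in which she is almost bound to be rejected by a test that she expects to pass. She can protect herself in all such worlds, but only by forecasting with a measure that she knows not to be a mixture of the possibilities. Whether the weaker, purely asymptotic guarantee of Proposition~\ref{sure} can always be obtained from a stationary prior is not settled here.

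\end{document}
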